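\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\xhdr}[1]{\vspace{1mm}\noindent{\bf #1.}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\nb}{\mathbf{n}}
\newcommand{\zh}{\hat{\mathbf{z}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Acal}{\mathcal{A}}

\title{A Sharp Tractability Threshold for Decision Making\\ Under Strategic Behavior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a decision policy is public, individuals change their features in response to it, and maximizing the
decision maker's utility becomes NP-hard. We locate the point at which this difficulty begins when there are many
features, costs are additive, and each feature is cheap compared with a positive decision. The population is
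arbitrary, and the outcome is an arbitrary monotone function of the features. Suppose that undoing an improvement
costs at least $\kappa$ times as much as making it, and let $\theta=\kappa/(1+\kappa)$. We show that one public
policy, computed in linear time without any knowledge of the population, asymptotically matches a planner who
observes every individual and dictates how she changes a random $\theta$ fraction of her features. This yields a
sharp threshold. Consider the instances in which a random fraction $p$ of the features is almost as useful to the
planner as all of them. If $p<\theta$, our policy is asymptotically optimal. If $p>\theta$, the optimal utility is
NP-hard to approximate within a polynomial factor. We also find the optimal order of the error in the comparison
with the planner. Finally, for outcomes with diminishing returns, we show that $\theta$ is exactly the share of the
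first-best improvement that public policies can guarantee, whereas threshold rules guarantee no positive share.
\end{abstract}

\section{Introduction}
Lenders, employers and insurers are often required to explain how they decide. Once their rules are known,
applicants adapt to them. Adaptation can benefit both sides, since an applicant who pays off a debt to qualify for a
loan also becomes a safer borrower. The difficulty is that one rule must serve everybody. A requirement that draws
real effort from a weak applicant may offer an easy way in to a strong one, who would otherwise have improved further.

Tsirtsis et al.~\cite{tsirtsis} formalized this problem as a Stackelberg game, building on strategic
classification~\cite{hardt}. They proved that finding an optimal policy is NP-hard and that threshold rules can be
suboptimal, and they gave a dynamic programming heuristic and a local search algorithm. Neither algorithm has an
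approximation guarantee, and both enumerate all feature values, so they require few features. Related work obtains
guarantees by restricting the population or the policy. Kleinberg and Raghavan~\cite{kleinberg} and Alon et
al.~\cite{alon} treat individuals whose initial features are known. Haghtalab et al.~\cite{haghtalab} approximate the
best linear threshold rule under Euclidean costs, and ask about $\ell_1$ costs. Ahmadi et al.\ place improvement targets
on a line~\cite{ahmadi-fair} and select among finitely many criteria~\cite{ahmadi-game}. Shrivastava et
al.~\cite{shrivastava} study linear classifiers, and Braverman and Garg~\cite{braverman} study randomization when effort
leaves labels unchanged. These results leave open how much is lost by having to publish a single policy, and which
instances with many features are hard.

In this work, we answer both questions for additive costs, in the regime where no single feature costs more than a
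small fraction $\delta$ of the benefit of a positive decision. We assume nothing about the population, and we assume only
that the outcome is monotone in each feature. The answers depend on one number,
\[
\theta=\frac{\kappa}{1+\kappa},
\]
where $\kappa$ is the cost of undoing an improvement relative to the cost of making it. For $\ell_1$ costs,
$\theta=1/2$. We compare policies with a \emph{planner}, who sees each individual's initial features and chooses her
response, but who may use each feature only with probability $p$. Our contributions are the following:
\begin{itemize}[leftmargin=0.8cm]
\item[I.] We establish a computational threshold at $\theta$. Among instances in which the planner loses almost nothing
at rate $p$, a near-optimal policy can be found in linear time if $p<\theta$, while the optimal utility is NP-hard to
approximate within a polynomial factor if $p>\theta$ (Theorem~\ref{thm:threshold}).
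\item[II.] We show that, in every instance, a public policy matches the planner of rate $\theta$ up to errors of order
$\sqrt{\delta\ln(1/\delta)}$, whatever the number of features. This order is optimal (Theorem~\ref{thm:existence} and
Proposition~\ref{prop:rate}).
\item[III.] We achieve the same comparison, with errors of order $\delta^{1/5}$, by a linear-time algorithm that never
looks at the population (Algorithm~\ref{alg:hash} and Theorem~\ref{thm:algorithm}).
\item[IV.] Under diminishing returns, we show that our policies secure a share $\theta$ of the first-best improvement.
Even for linear outcomes, no policy guarantees more, and monotone policies guarantee no positive share
(Propositions~\ref{prop:share} and~\ref{prop:share-tight}).
\end{itemize}

Our proofs draw on several known ideas. Pooling many small decisions removes informational rents when the private
information is independent across decisions~\cite{armstrong,jackson}. Here the features may be arbitrarily dependent, so
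the randomness must come from the policy, as in random sampling auctions~\cite{goldberg}. Our first construction
combines randomized response~\cite{warner} with shared Gumbel noise, a standard coupling device~\cite{maddison,li}. The
second hashes features into buckets, as in~\cite{charikar}. The hardness proof scales values and probabilities
geometrically, as is common in pricing~\cite{briest}.

\section{Policies, Utilities, and Costs}
We use the model of~\cite{tsirtsis}. An individual has initial features $\xb\in\{1,\dots,n\}^d$, drawn from a
distribution $P$. The \emph{outcome} of a feature value $\zb$ is $Q(\zb)=P(y=1\mid\zb)$, for example the probability
of repaying a loan. The decision maker publishes a policy $\pi$, where $\pi(\zb)\in[0,1]$ is the probability of a
positive decision. The individual then moves to a best response $\zb$, which maximizes her \emph{payoff}
$\pi(\zb)-c(\xb,\zb)$. Given a constant $\gamma\in(0,1)$, the utility of the policy and the optimal utility are
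\[
u(\pi)=\EE_{\xb\sim P}\big[\pi(\zb)\,(Q(\zb)-\gamma)\big],\qquad u^*=\sup_\pi u(\pi).
\]
Staying put is free, so a best response has a payoff in $[0,1]$ and costs at most $1$. Our results hold under any rule
for breaking ties. We order feature values coordinatewise, write $[d]=\{1,\dots,d\}$, and assume throughout that $Q$ is
nondecreasing.

\xhdr{Additive costs}
The cost is a sum over features, $c(\xb,\zb)=\sum_l c_l(x_l,z_l)$, with $c_l(a,a)=0$. For a constant $\kappa>0$, each
feature satisfies
\begin{equation}\label{eq:cost}
c_l(a,a')+c_l(a',a'')=c_l(a,a'')\ \text{ for } a<a'<a'',\qquad
c_l(a',a)\ge\kappa\,c_l(a,a')>0\ \text{ for } a<a'.
\end{equation}
The first condition is the additivity of~\cite{tsirtsis}, imposed on each feature. The second says that lowering a
feature is not free, and it allows infinite costs. Every weighted $\ell_1$ distance satisfies both with $\kappa=1$. We set
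\[
\theta=\frac{\kappa}{1+\kappa},\qquad \delta=\max_l c_l(1,n),\qquad R_T(\xb)=\sum_{l\in T}c_l(x_l,n).
\]
We call $R_T(\xb)$ the \emph{room} of $\xb$ in the set of features $T$, and write $R(\xb)=R_{[d]}(\xb)$.

\xhdr{Remarks on the assumptions}
We are interested in small $\delta$, so that substantial effort is necessarily spread over many features. No relation
between $\delta$, $d$ and $n$ is required. The outcome need not be linear, concave or smooth. Some of our policies are
drawn at random. The draw happens once, and individuals see the resulting policy in full before they respond.

\section{Problem Formulation}
Let $\zh(\xb,T,b)$ maximize $Q(\zb)$ over all $\zb\ge\xb$ that agree with $\xb$ outside $T$ and satisfy
$c(\xb,\zb)\le b$, with ties broken in a fixed order. This is the response a planner would dictate if only the features
in $T$ were actionable. Write $T\sim p$ when $T$ contains each feature independently with probability $p$. The utility
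of the planner with \emph{rate} $p$ and \emph{budget} $b$ is
\begin{equation}\label{eq:planner}
\bar u(p,b)=\EE_{\xb\sim P}\,\EE_{T\sim p}\big[(Q(\zh(\xb,T,b))-\gamma)^+\big].
\end{equation}
It is nondecreasing in both arguments. We call $\bar u(1,1)$ the \emph{first-best} utility. It satisfies
$u^*\le\bar u(1,1)$, because replacing a best response by its coordinatewise maximum with $\xb$ neither raises its cost
nor lowers its outcome.

We say that an instance is \emph{$p$-redundant} if
\[
\bar u\big(p,\,1-\delta^{1/5}\big)\ \ge\ \big(1-\delta^{1/5}\big)\,\bar u(1,1).
\]
The term $\delta^{1/5}$ is a convenient vanishing tolerance. Informally, individuals have so many ways to improve that a
random fraction $p$ of them is enough. Redundancy does not refer to incentives, since the planner treats each individual
separately. Nevertheless, it determines whether the incentive problem is easy or hard (proven in
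Appendix~\ref{app:threshold}):

\begin{theorem}\label{thm:threshold}
Fix rational $\kappa>0$ and $\gamma\in(0,1)$, and fix $p\in(0,1]$.
\begin{itemize}[leftmargin=0.8cm]
\item[(i)] If $p<\theta$ and $\delta$ is small enough in terms of $\kappa$ and $p$, then on every $p$-redundant instance
Algorithm~\ref{alg:hash} returns a policy with expected utility at least
$(1-3\delta^{1/5})\,\bar u(1,1)\ge(1-3\delta^{1/5})\,u^*$.
\item[(ii)] If $p>\theta$, it is NP-hard to approximate $u^*$ within a factor $d^{1/7}$ on $p$-redundant instances. This
holds with binary features, arbitrarily small $\delta$, a population given as a list, and an outcome and first-best
utility that are computable in polynomial time.
\end{itemize}
\end{theorem}

To see where $\theta$ comes from, consider binary features, each either \emph{low} or \emph{high}, where raising a
feature costs $\delta$ and lowering it costs $\kappa\delta$. We call these \emph{uniform binary costs}. Suppose that
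$\xb$ and $\xb'$ differ exactly on a set $D$, on which $\xb$ is low and $\xb'$ is high. If $\zb$ has $t$ high features in
$D$, then
\begin{equation}\label{eq:mimic}
c(\xb,\zb)-c(\xb',\zb)=\delta t-\kappa\delta(|D|-t)=(1+\kappa)\,\delta\,(t-\theta|D|).
\end{equation}
Thus, a target that asks the weaker individual for more than a share $\theta$ of $D$ is cheaper for the stronger one.
All our negative results come from this identity. The positive results show that, below this share, the conflicts among
all $n^d$ feature values can be resolved at once.

\section{Matching the Planner}\label{sec:matching}
In this section, we construct random policies that do not depend on $P$ and satisfy, for every $P$ and a small $\eta$,
\begin{equation}\label{eq:guarantee}
\EE[u(\pi)]\ \ge\ \bar u\big((1-\eta)\theta,\,1-3\eta\big)-6\eta\,\bar u(1,1).
\end{equation}
No redundancy is assumed. Since $P$ may be a point mass, the guarantee holds for each individual separately.

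\xhdr{From potentials to policies}
We call a real function $\Phi$ a \emph{potential} if $\Phi(\zb)-\Phi(\xb)\le c(\xb,\zb)$ for all $\xb$ and $\zb$. It is
enough to check this when a single feature changes, and a maximum of potentials is a potential. A potential defines the
almost deterministic policy
\begin{equation}\label{eq:policy}
\pi_\Phi(\zb)=
\begin{cases}
\min\{\Phi(\zb),\,1-\eta\}+\eta\,Q(\zb)&\text{if }\Phi(\zb)\ge1-5\eta\text{ and }Q(\zb)\ge\gamma,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
If $\Phi(\xb)$ is close to zero, an individual must spend almost her whole budget to be accepted. The first term
reimburses her equally for all moves along which $\Phi$ grows by the full cost. The second term makes her choose the
best of these moves.

More formally, let $\zh=\zh(\xb,T,1-3\eta)$. We say that $\Phi$ \emph{serves} $(\xb,T)$ if there is $\vb\ge\zh$ such that
\[
\text{(S1) }\Phi(\vb)=\Phi(\xb)+c(\xb,\vb),\quad
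\text{(S2) }\Phi(\xb)>0,\quad
\text{(S3) }\Phi(\zh)\le1-\eta,\quad
\text{(S4) }\Phi(\vb)\ge1-5\eta.
\]
We then have the following criterion (proven in Appendix~\ref{app:serve}):

\begin{proposition}\label{prop:serve}
Let $\delta\le\eta<1/5$ and let $\Phi$ be a random potential. Suppose that, for every $\xb$, there is a random set $T$,
defined jointly with $\Phi$, such that
\begin{itemize}[leftmargin=0.8cm,noitemsep]
\item[(a)] the law of $T$ is a mixture of product distributions, each of which includes every feature with probability
at least $(1-\eta)\theta$; and
\item[(b)] $\Phi$ serves $(\xb,T)$ with probability at least $1-\eta$.
\end{itemize}
Then $\pi_\Phi$ satisfies Eq.~\ref{eq:guarantee}.
\end{proposition}

For example, take uniform binary costs with $\kappa=1$. Give each feature a random sign, and let $\Phi(\zb)$ be $\eta$
plus $\delta$ times the sum of the signs of the high features of $\zb$. Raising a feature with a positive sign is fully
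reimbursed, and half of the features have such a sign. This potential has two defects. Its initial value fluctuates by
up to about $\delta\sqrt d$, which is too much when $d$ is large. Moreover, an individual with few low features cannot
reach the acceptance level by improving. The next two constructions remove both defects.

\xhdr{A potential with optimal error}
Let $\beta=\eta/\delta$ and $p_l(\zb)=\theta\exp(-\beta\,c_l(z_l,n))$. For every $T\subseteq[d]$, define
\[
K_1(\zb,T)=\prod_{l\in T}p_l(\zb)\prod_{l\notin T}\big(1-p_l(\zb)\big),\qquad
K_2(\zb,T)=(1-\theta)^{d-|T|}\prod_{l\in T}p_l(\zb).
\]
Draw independent standard Gumbel variables $\xi_{i,T}$, set $\tau_1=\eta$ and $\tau_2=1-2\eta$, and let
\begin{equation}\label{eq:gumbel}
\Phi(\zb)=\max_{i\in\{1,2\},\ T\subseteq[d]}\Phi_{i,T}(\zb),\qquad
\Phi_{i,T}(\zb)=\tau_i+\frac{\ln K_i(\zb,T)+\xi_{i,T}}{\beta}.
\end{equation}
The kernel $K_1$ is a randomized response. The statement that $\beta^{-1}\ln K_1(\cdot,T)$ is a potential is its
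differential privacy with respect to the cost~\cite{chatzikokolakis}, and the reimbursed moves are those on which this
privacy constraint is tight. Since $K_1(\xb,\cdot)$ sums to one, the maximum over the first family fluctuates by about
$1/\beta$, for every $\xb$ and every $d$. The second family takes over for individuals with little room. We obtain the
following theorem (proven in Appendix~\ref{app:existence}):

\begin{theorem}\label{thm:existence}
Let $\delta\le10^{-3}$ and $\eta=\sqrt{\delta\ln(1/\delta)}$. For all $\kappa$, $n$ and $d$, every nondecreasing outcome
and every population, the policy defined by Eqs.~\ref{eq:policy} and~\ref{eq:gumbel} satisfies Eq.~\ref{eq:guarantee}.
In particular, with $\epsilon=6\sqrt{\delta\ln(1/\delta)}$,
\begin{equation}\label{eq:comparison}
u^*\ \ge\ \bar u\big((1-\epsilon)\theta,\,1-\epsilon\big)-\epsilon\,\bar u(1,1).
\end{equation}
\end{theorem}

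The order of the error is optimal, including the logarithm (proven in Appendix~\ref{app:rate}):

\begin{proposition}\label{prop:rate}
For every $\kappa>0$ there is $a>0$ such that, for arbitrarily small $\delta$, Eq.~\ref{eq:comparison} fails on some
instance when $\epsilon=a\sqrt{\delta\ln(1/\delta)}$.
\end{proposition}

\xhdr{A linear-time algorithm}
Eq.~\ref{eq:gumbel} is a maximum over exponentially many sets. Algorithm~\ref{alg:hash} instead hashes the features into
$k$ buckets and passes the room of each bucket through a randomly shifted wave. For a period $L$, the wave $\psi$ is the
$L$-periodic function with
\begin{equation}\label{eq:wave}
\psi(t)=\min\{t,\ \kappa(L-t)\}-\theta L/2\qquad\text{for }t\in[0,L].
\end{equation}
It rises with slope $1$ on $[0,\theta L]$, falls with slope $-\kappa$ on $[\theta L,L]$, and has mean zero. The buckets
on the rising part play the role of the planner's set $T$. Because the wave is bounded, the fluctuations of the potential
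do not grow with $d$.

\begin{algorithm}[t]
\small
\caption{\textsc{HashedPolicy}: It draws a policy that matches the planner of rate $\theta$.}
\label{alg:hash}
\begin{algorithmic}[1]
\REQUIRE Constants $\kappa$, $\delta$ and $\gamma$, and access to the costs $c_l$ and the outcome $Q$
\STATE $\eta\gets\delta^{1/5}/3$,\quad $k\gets\lceil\delta^{-9/10}\rceil$,\quad $h\gets48/(\theta^2k)$,\quad $L\gets2h/(\eta\theta)$
\STATE Place each feature in one of the buckets $B_1,\dots,B_k$, independently and uniformly
\STATE Draw $\omega_1,\dots,\omega_k$ independently and uniformly from $[0,L)$
\STATE $T_0\gets\bigcup\{B_j:\omega_j\in[h,\theta L]\}$
\STATE Define $\Psi_1(\zb)=\eta+\sum_{j=1}^k\psi\big(\omega_j-R_{B_j}(\zb)\big)$ and $\Psi_2(\zb)=1-\eta-R_{T_0}(\zb)$
\STATE \textbf{Return} the policy $\pi_\Phi$ of Eq.~\ref{eq:policy} with $\Phi=\max\{\Psi_1,\Psi_2\}$
\end{algorithmic}
\end{algorithm}

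Drawing the policy takes $O(d+k)$ arithmetic operations. Evaluating it takes $O(d+k)$ operations and one evaluation of
$Q$. This is linear in $d$, because $k\le d$ unless $d\delta<1$, in which case accepting only the top feature value is
optimal whenever any positive utility is possible. The algorithm has the following guarantee (proven in
Appendix~\ref{app:algorithm}):

\begin{theorem}\label{thm:algorithm}
For every $\kappa>0$ there is $\delta_0>0$ with the following property. If $\delta\le\delta_0$, then for all $n$ and $d$,
every nondecreasing outcome and every population, Algorithm~\ref{alg:hash} satisfies Eq.~\ref{eq:guarantee} with
$\eta=\delta^{1/5}/3$.
\end{theorem}

\section{Instances Without Redundancy}
In this section, we compare our policies with the first best when an individual's best improvements may have no
substitutes. Let $G(\xb)=Q(\zh(\xb,[d],1))-Q(\xb)$ be her first-best improvement. We say that the outcome has
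\emph{diminishing returns} if the gain from any given increase of one feature is nonincreasing in the other features.
This includes every concave nondecreasing function of a monotone additive score. Eq.~\ref{eq:guarantee} has the following
consequences (proven in Appendix~\ref{app:share}):

\begin{proposition}\label{prop:share}
Let $\pi$ and $\eta$ be as in Theorem~\ref{thm:existence} or Theorem~\ref{thm:algorithm}.
\begin{itemize}[leftmargin=0.8cm]
\item[(i)] If the outcome has diminishing returns, then
$\EE[u(\pi)]\ge\EE_{\xb\sim P}[(Q(\xb)+\theta\,G(\xb)-\gamma)^+]-11\eta$.
\item[(ii)] If $Q(\zb)-Q(\xb)\le\Lambda\,c(\xb,\zb)$ whenever $\zb\ge\xb$, then
$\EE[u(\pi)]\ge u^*-\Lambda/(1+\kappa)-(4\Lambda+7)\eta$.
\end{itemize}
\end{proposition}

The first-best utility is the expectation in part (i) with $\theta$ replaced by $1$. Hence, under $\ell_1$ costs, having
to publish a single policy costs at most half of the improvement, up to the error term. By part (ii), our policies are
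close to optimal for every population and every Lipschitz outcome when improvements are hard to undo.

\xhdr{No policy guarantees a larger share}
The share $\theta$ is optimal, even among policies tailored to the population (proven in Appendix~\ref{app:share-tight}):

\begin{proposition}\label{prop:share-tight}
For every $\kappa>0$ and all integers $J\ge2$ and $s\ge1$, there is an instance with $\delta=1/s$ and a linear outcome
$Q\ge\gamma$ in which every policy satisfies
\[
u(\pi)\le\EE_{\xb\sim P}\big[Q(\xb)+(\theta+2/J)\,G(\xb)-\gamma\big].
\]
If $\pi$ is nondecreasing in the features, the bound holds with $2/J$ in place of $\theta+2/J$. Moreover,
$\EE[G(\xb)]$ is positive and does not depend on $s$.
\end{proposition}

The second bound covers all threshold rules and all outcome monotonic policies in the sense of~\cite{tsirtsis}. Thus, the
lack of monotonicity of our policies cannot be avoided.

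\section{Conclusions}
We have shown that, under additive costs and many inexpensive features, a public policy is as powerful as full control
over a random fraction $\kappa/(1+\kappa)$ of the features. The same constant separates instances solved by a linear-time
algorithm from instances whose optimal utility is hard to approximate.

Several questions remain. Our results are asymptotic, and we have not tested the policies on data.
Theorem~\ref{thm:threshold} does not cover $p=\theta$, and we do not know whether the optimal error of
Theorem~\ref{thm:existence} can be attained in polynomial time. As in~\cite{tsirtsis}, costs are known and individuals
compute exact best responses. Finally, our policies leave almost no surplus to individuals with much room to improve. It
would be valuable to know what can be achieved when this burden~\cite{milli} is limited.

\appendix
\section{Proofs}
We use the following standard bounds~\cite[Chapter 4]{mitzenmacher}. If $X$ is a sum of independent variables in
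$[0,\delta]$ with mean $\mu>0$, then
\begin{equation}\label{eq:chernoff}
\Pr[X\le\mu-t]\le e^{-t^2/(2\delta\mu)}\ \text{ for }t>0,\qquad
\Pr[X\ge t]\le2^{-t/\delta}\ \text{ for }t\ge6\mu.
\end{equation}
If instead the summands lie in intervals of lengths $\ell_i$, Hoeffding's inequality bounds each of
$\Pr[X\ge\mu+t]$ and $\Pr[X\le\mu-t]$ by $\exp(-2t^2/\sum_i\ell_i^2)$.

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}
Part (i) follows from Theorem~\ref{thm:algorithm}. For small $\delta$ we have $(1-\eta)\theta\ge p$, so the expected
utility is at least $\bar u(p,1-\delta^{1/5})-2\delta^{1/5}\bar u(1,1)\ge(1-3\delta^{1/5})\,\bar u(1,1)$.

For part (ii), we use that, for every $\zeta>0$, it is NP-hard to approximate the independence number $\alpha$ of an
$N$-vertex graph within $N^{1-\zeta}$~\cite{zuckerman}. Take a graph on $\{1,\dots,N\}$, with $N$ large. Set $A_{k,k}=0$
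and, for $k<j$, set $A_{k,j}=1$ if $k$ and $j$ are adjacent and $A_{k,j}=-1$ otherwise.

\xhdr{The instance}
Fix a rational $\sigma$ with $0<\sigma\le\min\{\theta/2,(p-\theta)/3\}$, and a positive integer $s_0$ such that
$\theta s_0$ and $\sigma s_0$ are integers. Let
\[
s=s_0N^5,\qquad\delta=\frac1{2Ns},\qquad g=\delta\sigma s=\frac{\sigma}{2N}.
\]
We use uniform binary costs. There are blocks $F_1,\dots,F_{N-1}$ of $s$ features each, and a block $F_N$ of
$\lceil2/(\theta\delta)\rceil$ features, so $d=O(N^6)$. For $k=1,\dots,N$, individual $\xb^k$ is high on the blocks $F_i$
with $i<k$ and low elsewhere. Her probability is proportional to $N^{-k}$.

A feature value \emph{meets standard $k$} if it is high on all blocks $F_i$ with $i<k$, and has at least $t_{k,i}$ high
features in each block $F_i$ with $i\ge k$, where
\[
t_{k,i}=\theta s+\sigma s\,(A_{k,i+1}-A_{k,i})\quad(k\le i<N),\qquad
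t_{k,N}=\frac{1-g}{\delta}-\sum_{i=k}^{N-1}t_{k,i}.
\]
These are integers, with $0\le t_{k,i}\le(p-\sigma)s$ for $i<N$ and $0\le t_{k,N}\le1/\delta$. Let
$Q(\zb)=\gamma+(1-\gamma)N^{k-N}$, where $k$ is the highest standard that $\zb$ meets, and $Q(\zb)=\gamma$ if it meets
none. This outcome is nondecreasing and computable in polynomial time.

The cheapest way for $\xb^k$ to meet standard $k$ costs $1-g$. Meeting a higher standard costs her at least
$1-g+\delta s>1$. We measure utility in \emph{units} of $P(\xb^k)(1-\gamma)N^{k-N}$, which does not depend on $k$. An
individual then contributes at most one unit if her best response meets her own standard, and at most $1/N$ units
otherwise. The first-best utility is $N$ units.

\xhdr{The instance is $p$-redundant}
Let $T\sim p$. By Hoeffding's inequality and Eq.~\ref{eq:chernoff}, with probability at least
$1-Ne^{-2\sigma^2s}-e^{-1/(4\delta)}$, the set $T$ contains at least $(p-\sigma)s$ features of each block $F_i$ with $i<N$
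and at least $1/\delta$ features of $F_N$. For large $N$, this probability is at least $1-\delta^{1/5}$, and
$\delta^{1/5}\le N^{-6/5}\le g$. On this event, the planner brings every individual to her own standard within the
budget $1-\delta^{1/5}$.

\xhdr{The optimal utility}
Let $k<j$ and let $\zb$ meet standard $k$. The individuals $\xb^k$ and $\xb^j$ differ on
$D=F_k\cup\dots\cup F_{j-1}$. The requirements telescope, $\sum_{i=k}^{j-1}t_{k,i}=\theta|D|+\sigma sA_{k,j}$, so
Eq.~\ref{eq:mimic} gives
\begin{equation}\label{eq:edge}
c(\xb^k,\zb)-c(\xb^j,\zb)\ \ge\ (1+\kappa)\,g\,A_{k,j},
\end{equation}
with equality if $\zb$ meets the requirements exactly.

Consider any policy, and suppose that the best response $\zb$ of $\xb^k$ meets standard $k$. Her payoff is nonnegative.
If $j>k$ is adjacent to $k$, then Eq.~\ref{eq:edge} shows that $\zb$ gives $\xb^j$ a payoff greater than $g$. Any feature
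value that meets standard $j$ gives $\xb^j$ at most $g$, so she chooses none of them. Hence the individuals who meet their
own standards form an independent set, and $u^*\le\alpha+1$ units.

Conversely, let $I$ be an independent set. For each $k\in I$, pick $\zb^k$ that meets the requirements of standard $k$
exactly. Set $\pi=1$ on these feature values and $\pi=0$ elsewhere. An individual $j\in I$ pays $1-g$ for $\zb^j$. She
pays more than $1$ for $\zb^k$ with $k>j$, and by Eq.~\ref{eq:edge} she pays $1-g+(1+\kappa)g>1$ for $\zb^k$ with $k<j$.
So $\zb^j$ is her unique best response. Since $Q\ge\gamma$, we get $u^*\ge\alpha$ units.

An approximation of $u^*$ within $d^{1/7}$ therefore approximates $\alpha$ within $2d^{1/7}=O(N^{6/7})$, which is
NP-hard. Finally, $\delta\to0$ as $N\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:serve}}\label{app:serve}
Suppose that $\Phi$ serves $(\xb,T)$ and that $Q(\zh)\ge\gamma$. If $\xb\le\wb\le\vb$, additivity gives
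$c(\xb,\vb)=c(\xb,\wb)+c(\wb,\vb)$. Since $\Phi$ is a potential, (S1) then forces
\begin{equation}\label{eq:tight}
\Phi(\wb)=\Phi(\xb)+c(\xb,\wb).
\end{equation}
Walk from $\zh$ to $\vb$, changing one feature at a time. Each step raises $\Phi$ by at most $\delta\le\eta$. By (S3) and
(S4), the walk visits a point $\wb$ with $1-5\eta\le\Phi(\wb)\le1-\eta$, and $Q(\wb)\ge Q(\zh)\ge\gamma$. By
Eq.~\ref{eq:tight} and (S2), the payoff of $\wb$ is $\Phi(\xb)+\eta Q(\wb)>0$.

Consequently, every best response $\zb$ has $\pi_\Phi(\zb)>0$, and hence $\pi_\Phi(\zb)\ge1-5\eta$. Its payoff is at most
\[
\Phi(\zb)+\eta Q(\zb)-c(\xb,\zb)\le\Phi(\xb)+\eta Q(\zb).
\]
Comparing with the payoff of $\wb$ gives $Q(\zb)\ge Q(\wb)\ge Q(\zh)$.

Let $W(T)=(Q(\zh(\xb,T,1-3\eta))-\gamma)^+$ and $W^*=(Q(\zh(\xb,[d],1))-\gamma)^+\ge W(T)$. The policy accepts only
outcomes of at least $\gamma$, so the utility obtained from $\xb$ is never negative. When $\Phi$ serves $(\xb,T)$, it is
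at least $(1-5\eta)W(T)$. By (b), its expectation is at least $\EE[W(T)]-6\eta W^*$. Since $W$ is nondecreasing in $T$,
(a) gives $\EE[W(T)]\ge\EE_{T'\sim(1-\eta)\theta}[W(T')]$. Averaging over $\xb\sim P$ proves Eq.~\ref{eq:guarantee}. \qed

\subsection{Proof of Theorem~\ref{thm:existence}}\label{app:existence}
We verify the hypotheses of Proposition~\ref{prop:serve}. Note that $\delta\le\eta<0.1$, that $\beta\eta=\ln(1/\delta)$,
and that $(1-\eta)\theta\le\theta e^{-\eta}\le p_l(\zb)\le\theta$.

\xhdr{The function $\Phi$ is a potential}
Up to a constant, $\Phi_{i,T}$ is a sum of one term per feature, and the term of feature $l$ is a function of its room
$r=c_l(z_l,n)$. If $l\in T$, the term is $-r$. It grows by exactly the cost when the feature is raised, and it decreases
when the feature is lowered. If $l\notin T$ and $i=2$, the term is constant. If $l\notin T$ and $i=1$, the term is
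$\beta^{-1}\ln(1-\theta e^{-\beta r})$, whose derivative in $r$ lies between $0$ and $\theta/(1-\theta)=\kappa$. It
decreases when the feature is raised, and by Eq.~\ref{eq:cost} it grows by at most the cost when the feature is lowered.
Hence every $\Phi_{i,T}$ is a potential, and so is $\Phi$.

\xhdr{The set $T$}
A standard Gumbel variable $\xi$ has $\Pr[\xi\le t]=\exp(-e^{-t})$. Thus $\Pr[\xi>\beta\eta]\le\delta$ and
$\Pr[\xi\le-\beta\eta]\le\delta$. We use the Gumbel-max property~\cite{maddison}: for weights $w_j>0$ with sum $Z$ and
independent standard Gumbel variables $\xi_j$, the variable $\max_j(\ln w_j+\xi_j)-\ln Z$ is standard Gumbel. It is
independent of the maximizing index, which equals $j$ with probability $w_j/Z$.

Fix $\xb$. Let $\Phi_i=\max_{T'}\Phi_{i,T'}$, and let $T_i$ attain this maximum at $\xb$. Let $I\in\{1,2\}$ be the index
of the larger of $\Phi_1(\xb)$ and $\Phi_2(\xb)$, and set $T=T_I$. The set $T_1$ includes the features independently with
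probabilities $p_l(\xb)$. The set $T_2$ includes them independently with probabilities
$p_l(\xb)/(1-\theta+p_l(\xb))\ge p_l(\xb)$. Moreover, $I$ is independent of $(T_1,T_2)$. This proves (a).

\xhdr{Four likely events}
The weights $K_1(\xb,\cdot)$ sum to $1$. By convexity of the exponential, the weights $K_2(\xb,\cdot)$ sum to
\[
\prod_l\big(1-\theta+\theta e^{-\beta c_l(x_l,n)}\big)\ \ge\ e^{-\beta\theta R(\xb)},
\]
and at the top feature value $\nb=(n,\dots,n)$ they sum to $1$. Therefore, except with probability $4\delta$,
\begin{equation}\label{eq:events}
0<\Phi_1(\xb)\le2\eta,\qquad\Phi_2(\xb)\ge1-3\eta-\theta R(\xb),\qquad\Phi_2(\nb)\le1-\eta.
\end{equation}
Given $I$, the room $R_T(\xb)$ is a sum of independent variables in $[0,\delta]$ with mean
$\mu\ge(1-\eta)\theta R(\xb)$. By Eq.~\ref{eq:chernoff} with $t=\eta\max\{1,\mu\}$, it is at least $\min\{1,\mu\}-\eta$
except with probability $e^{-\eta^2/(2\delta)}=\sqrt\delta$. (This is trivial if $\mu=0$.) In that case,
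\begin{equation}\label{eq:room}
R_T(\xb)\ge\min\{1,\theta R(\xb)\}-2\eta.
\end{equation}
The total failure probability is at most $4\delta+\sqrt\delta\le\eta$.

\xhdr{These events imply that $\Phi$ serves $(\xb,T)$}
Obtain $\vb$ from $\xb$ by raising every feature of $T$ to $n$, so that $\vb\ge\zh$. For $\xb\le\wb\le\vb$, we have
$\Phi(\wb)\ge\Phi_{I,T}(\wb)=\Phi(\xb)+c(\xb,\wb)$. Equality holds because $\Phi$ is a potential, which gives (S1).
Condition (S2) follows from Eq.~\ref{eq:events}.

For (S3), if $I=1$ then $\Phi(\zh)\le2\eta+(1-3\eta)$. If $I=2$, then
$\Phi(\zh)=\Phi_{2,T}(\zh)\le\Phi_2(\nb)\le1-\eta$, because $\Phi_{2,T}$ is nondecreasing.

For (S4), note that $\Phi(\vb)=\Phi(\xb)+R_T(\xb)$. If $\theta R(\xb)\ge1$, this is at least $1-2\eta$ by
Eq.~\ref{eq:room}. Otherwise, it is at least $(1-3\eta-\theta R(\xb))+(\theta R(\xb)-2\eta)=1-5\eta$.

This proves (b), and hence Eq.~\ref{eq:guarantee}. Eq.~\ref{eq:comparison} follows because $u^*\ge\EE[u(\pi_\Phi)]$ and
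$\bar u$ is nondecreasing. \qed

\subsection{Proof of Proposition~\ref{prop:rate}}\label{app:rate}
Use uniform binary costs with $\delta=1/(2s)$, where $s$ is a large integer. There is a block $F$ of $s$ features and a
block $F'$ of $\lceil4/(\theta\delta)\rceil$ features. Let $t=\lceil(\theta+4\epsilon)s\rceil$ and
$M=\lfloor(1-\epsilon)/\delta\rfloor$. For large $s$, we have $t\le s\le M$ and $\delta\le\epsilon$.

Standard 1 requires at least $t$ high features in $F$ and $M-t$ in $F'$. Standard 2 requires all of $F$ to be high, and
at least $M$ high features in $F'$. In units of $1-\gamma$, let $Q-\gamma$ be $1$ if standard 2 is met, $1/2$ if only
standard 1 is met, and $0$ otherwise. There are two equally likely individuals: $\xb^1$ is low everywhere, and $\xb^2$ is
high exactly on $F$. Meeting her own standard costs each of them $M\delta$, and $\xb^1$ cannot afford standard 2. Thus
$\bar u(1,1)=3/4$.

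If the best response of $\xb^1$ does not meet standard 1, the utility is at most $1/2$. If it does, then by
Eq.~\ref{eq:mimic} it offers $\xb^2$ a payoff of at least $(1+\kappa)\,2\epsilon>1-M\delta$. In that case $\xb^2$ does not
meet standard 2, and the utility is again at most $1/2$. Hence $u^*\le1/2$.

Now let $T\sim(1-\epsilon)\theta$ and $\rho=\Pr[|T\cap F|\ge t]$. By Eq.~\ref{eq:chernoff}, $|T\cap F'|\ge M$ except with
probability $e^{-1/(4\delta)}$. Therefore
\[
\bar u\big((1-\epsilon)\theta,1-\epsilon\big)\ge\tfrac12+\tfrac{\rho}{4}-e^{-1/(4\delta)}.
\]
For large $s$, the number $t$ exceeds the mean of the binomial variable $|T\cap F|$ by at most $6\epsilon s$. This is
$O_\kappa(a\sqrt{\ln(1/\delta)})$ standard deviations. Choose $a$ so that it is at most $\frac12\sqrt{\ln(1/\delta)}$
standard deviations. The corresponding Gaussian tail is $\delta^{1/8+o(1)}$, and by the Berry--Esseen theorem the normal
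approximation has error $O_\kappa(\sqrt\delta)$. So $\rho\ge\delta^{1/4}$ for large $s$. Then
$\rho/4-e^{-1/(4\delta)}>\epsilon$, and Eq.~\ref{eq:comparison} fails. \qed

\subsection{Proof of Theorem~\ref{thm:algorithm}}\label{app:algorithm}
We again verify the hypotheses of Proposition~\ref{prop:serve}. Implicit constants depend only on $\kappa$. We take
$\delta_0\le10^{-3}$ small enough that $\sqrt{\delta\ln(1/\delta)}\le\eta$.

Raising a feature increases the argument of one wave by the cost of the move. By Eq.~\ref{eq:cost}, lowering a feature
decreases that argument by at most $1/\kappa$ times the cost. The slopes of $\psi$ are $1$ and $-\kappa$, so $\Psi_1$ is a
potential. Clearly $\Psi_2$ is a potential, and hence so is $\Phi$.

\xhdr{The set $T$}
Fix $\xb$, and let $t_j=(\omega_j-R_{B_j}(\xb))\bmod L$. For every assignment of features to buckets, the $t_j$ are
independent and uniform on $[0,L)$. In particular, they are independent of that assignment. Let
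$\Acal_0=\{j:\omega_j\in[h,\theta L]\}$. We call $\xb$ \emph{far} if $R(\xb)\ge4/\theta$, and \emph{near} otherwise. Set
\[
\Acal=\begin{cases}\{j:t_j\in[0,\theta L-h]\}&\text{if $\xb$ is far,}\\ \Acal_0&\text{if $\xb$ is near,}\end{cases}
\qquad T=\bigcup_{j\in\Acal}B_j.
\]
In either case, $\Acal$ is independent of the assignment, and it contains each bucket independently with probability
$\theta-h/L=(1-\eta/2)\theta$. Given $\Acal$, we have $T\sim|\Acal|/k$. Given $\Acal$ and $T$, the buckets of the features
in $T$ are independent and uniform on $\Acal$. The same statements hold for $\Acal_0$ and $T_0$.

Next we define $\vb$. If $\xb$ is near, raise all features of $T$ to $n$. If $\xb$ is far, start at $\zh$ and raise the
features of $T$ to $n$ in order of their indices, stopping when the cost from $\xb$ reaches $1$ or $T$ is exhausted. In
both cases, $\vb\ge\zh$ is determined by $T$, and $c(\xb,\vb)\le4/\theta$.

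\xhdr{Four likely events}
\begin{itemize}[leftmargin=1cm]
\item[(E1)] \emph{$|\Acal|$ and $|\Acal_0|$ are at least $(1-\eta)\theta k$.} By Chebyshev's inequality, this fails with
probability at most $8/(\eta^2\theta k)=O(\sqrt\delta)$.
\item[(E2)] \emph{$0<\Psi_1(\xb)<2\eta$.} The $\psi(t_j)$ are independent, have mean zero, and lie in an interval of
length $\theta L=2h/\eta$. By Hoeffding's inequality, this fails with probability at most
$2\exp(-\eta^4/(2kh^2))=\exp(-\Omega(\delta^{-1/10}))$.
\item[(E3)] \emph{In every bucket, $\sum_{l\in B_j}c_l(x_l,v_l)\le h$.} Condition on $T$ and on a set $\Acal$ of size at
least $\theta k/2$. Each sum has independent terms in $[0,\delta]$ and mean at most $(4/\theta)/(\theta k/2)=h/6$. By
Eq.~\ref{eq:chernoff}, the conditional failure probability is at most $k2^{-h/\delta}=\exp(-\Omega(\delta^{-1/10}))$.
\item[(E4)] \emph{If $\xb$ is far, then $R_T(\xb)\ge1$ and $R_{T_0}(\xb)\ge1$.} Given a set $\Acal$ of size at least
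$\theta k/2$, the room $R_T(\xb)$ has mean at least $2$. By Eq.~\ref{eq:chernoff}, it is below $1$ with probability at
most $e^{-1/(4\delta)}$. The same argument, conditioning on $\Acal_0$ instead, applies to $R_{T_0}(\xb)$.
\end{itemize}
For small $\delta_0$, all four events hold with probability at least $1-\eta$.

\xhdr{These events imply that $\Phi$ serves $(\xb,T)$}
Let $\xb\le\wb\le\vb$. Only buckets in $\Acal$ change between $\xb$ and $\wb$. By (E3), the argument of the wave of such
a bucket stays, modulo $L$, in $[t_j,t_j+h]$ if $\xb$ is far, and in $[\omega_j-h,\omega_j]$ if $\xb$ is near. Both
intervals lie in $[0,\theta L]$, where $\psi$ has slope $1$. Hence $\Psi_1(\wb)=\Psi_1(\xb)+c(\xb,\wb)$. Also, (E2) gives
(S2).

Suppose that $\xb$ is far. By (E4), $\Psi_2(\xb)<0$, so $\Phi(\xb)=\Psi_1(\xb)$. Since $\Phi\ge\Psi_1$ and $\Phi$ is a
potential, $\Phi(\wb)=\Phi(\xb)+c(\xb,\wb)$. This gives (S1). Condition (S3) follows from (E2) and
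$c(\xb,\zh)\le1-3\eta$. Condition (S4) follows because $c(\xb,\vb)\ge1$ by (E4).

Suppose that $\xb$ is near. Then $T=T_0$, so also $\Psi_2(\wb)=\Psi_2(\xb)+c(\xb,\wb)$, and (S1) follows. We have
$\Psi_1(\zh)\le1-\eta$ by (E2), and $\Psi_2\le1-\eta$ everywhere, which gives (S3). Finally, $\Psi_2(\vb)=1-\eta$ gives
(S4).

This proves (b). To obtain (a), redefine $T=[d]$ whenever $|\Acal|<(1-\eta)\theta k$. That event has already been counted
as a failure, so (b) is unaffected. \qed

\subsection{Proof of Proposition~\ref{prop:share}}\label{app:share}
Fix $\xb$, and let $\zb^*=\zh(\xb,[d],1)$, $p=(1-4\eta)\theta$ and $T\sim p$. Let $\zb^T$ agree with $\zb^*$ on $T$ and
with $\xb$ elsewhere. The cost $c(\xb,\zb^T)$ has mean at most $1-4\eta$, and $\sum_lc_l(x_l,z^*_l)^2\le\delta$. By
Hoeffding's inequality, it exceeds $1-3\eta$ with probability at most $e^{-2\eta^2/\delta}\le\delta^2\le\eta$. Otherwise,
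$\zb^T$ is available to the planner. So Eq.~\ref{eq:guarantee} and Jensen's inequality give
\[
\EE[u(\pi)]\ \ge\ \bar u(p,1-3\eta)-6\eta\ \ge\ \EE_{\xb\sim P}\big[(\EE_T[Q(\zb^T)]-\gamma)^+\big]-7\eta.
\]

For (i), we use the usual sampling argument for submodular functions~\cite{feige}. Raise the features in order of their
indices. If $l\in T$, its gain on the way to $\zb^T$ is at least its gain on the way to $\zb^*$. Hence
$\EE_T[Q(\zb^T)]\ge Q(\xb)+pG(\xb)\ge Q(\xb)+\theta G(\xb)-4\eta$.

For (ii), we have $Q(\zb^*)-\EE_T[Q(\zb^T)]\le\Lambda\,\EE_T[c(\zb^T,\zb^*)]\le\Lambda(1-p)$. Moreover,
$1-p\le1/(1+\kappa)+4\eta$ and $u^*\le\bar u(1,1)$. \qed

\subsection{Proof of Proposition~\ref{prop:share-tight}}\label{app:share-tight}
Use uniform binary costs with $\delta=1/s$, and blocks $F_1,\dots,F_J$ of $s$ features each. Let $f_j(\zb)$ be the
fraction of high features of $\zb$ in $F_j$, and let
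\[
Q(\zb)=\gamma+(1-\gamma)\sum_{j=1}^JJ^{-j}f_j(\zb).
\]
For $j=1,\dots,J+1$, let $\xb^j$ be high exactly on the blocks before $F_j$. An individual can afford to raise $s$
features, so $G(\xb^j)=(1-\gamma)J^{-j}$ for $j\le J$. The population consists of $\xb^1,\dots,\xb^J$, with $P(\xb^j)$
proportional to $J^j$. Then $P(\xb^j)G(\xb^j)$ is positive and depends on neither $j$ nor $s$.

Fix a policy. Let $\zb^j$ be the best response of $\xb^j$, let $U_j\in[0,1]$ be its payoff, and let $q_j=f_j(\zb^j)$. The
response raises at most $s$ features in later blocks, so $Q(\zb^j)\le Q(\xb^j)+(q_j+1/J)\,G(\xb^j)$. Since $Q\ge\gamma$
and $\pi\le1$,
\[
u(\pi)\ \le\ \EE[Q(\xb)-\gamma]+\frac1J\Big(1+\sum_{j=1}^Jq_j\Big)\,\EE[G(\xb)].
\]
An individual at $\xb^{j+1}$ may also move to $\zb^j$, so Eq.~\ref{eq:mimic} gives
$U_{j+1}\ge U_j+(1+\kappa)(q_j-\theta)$. Summing over $j$ yields $\sum_jq_j\le\theta J+1$, which proves the first bound.

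If $\pi$ is nondecreasing, she may instead move to the coordinatewise maximum of $\zb^j$ and $\xb^{j+1}$. That feature
value is accepted with probability at least $\pi(\zb^j)$, and it costs her at most $c(\xb^j,\zb^j)-q_j$. Hence
$U_{j+1}\ge U_j+q_j$ and $\sum_jq_j\le1$, which proves the second bound. \qed

\end{document}
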